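# ON THE CONVERGENCE OF THE CAUCHY AND RESTARTED ARNOLDI ALGORITHMS IN THE $l_2$ NORM: THE RIGHT ANGLE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the restarted Arnoldi method (restarted FOM) for nonsymmetric linear systems, whose case of restart length one is the Cauchy algorithm. We prove q-linear convergence in the $l_2$ norm, for all restart lengths and condition numbers, when the numerical range of the matrix is seen from the origin under an acute angle. For each restart length and each obtuse angle there is a real system on which the method diverges. As a consequence, given a compact convex set, we characterize the analytic functions $f$ for which the restarted Arnoldi approximations of $f(A)b$ converge r-linearly for all vectors, all restart lengths and all matrices with numerical range in that set. Exact arithmetic is assumed.

**Key words.** Cauchy method, restarted FOM, q-linear convergence, numerical range, matrix functions.

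## 1. Introduction

For a linear system $Ax=b$, the Cauchy algorithm moves along the residual until the new residual is orthogonal to the old one. If the line is replaced by a Krylov subspace of dimension $m$, we get the restarted Arnoldi or full orthogonalization method (FOM), Ref. 11.

When $A$ is symmetric positive definite, each cycle minimizes a convex quadratic function on an affine subspace. This gives q-linear convergence in the norm induced by $A$, see Ref. 6. The Euclidean error also decreases, by a theorem of Hestenes and Stiefel, Ref. 9. Karas, da Mota and Ribeiro, Ref. 10, stressed that q-linear convergence depends on the norm. They proved it for the Cauchy algorithm in the $l_2$ norm, with factor $\sqrt{1-1/\kappa}$, where $\kappa$ is the condition number.

Without symmetry, the minimization property is lost. Restarted methods that minimize the residual converge whenever the symmetric part of $A$ is positive definite, Ref. 5. Restarted FOM can diverge under that hypothesis, Ref. 7, and for general matrices its initial residual norms can be prescribed, Ref. 12. Perturbation arguments give convergence if the cycles are long enough, or the skew part small enough, in terms of $\kappa$. We know of no earlier criterion for nonsymmetric matrices that is free of both $\kappa$ and $m$.

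The same question arises for the restarted Arnoldi approximation of $f(A)b$. Eiermann and Ernst, Ref. 4, proved convergence for entire functions of order one. Restart length one was analyzed for Hermitian matrices in Ref. 1. Frommer, Güttel and Schweitzer, Ref. 7, proved convergence for Stieltjes functions of Hermitian positive definite matrices. To treat non-Hermitian matrices they changed the method. The recent sharp Euclidean estimates of Ref. 2 concern the Hermitian case without restarts.

We show that the $l_2$ point of view of Ref. 10 survives the loss of symmetry and answers both questions. Write $\langle u,v\rangle=v^Hu$, let $\|\cdot\|$ be the $l_2$ norm, and let

$$W(A)=\{\langle Av,v\rangle : v\in\mathbb C^n,\ \|v\|=1\}$$

be the numerical range, a compact convex set. If $0\notin W(A)$, the origin sees it under the angle

$$\omega=\max\{|\arg(\lambda/\mu)| : \lambda,\mu\in W(A)\}\in[0,\pi). \tag{1}$$

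Our results are the following.

* If $\omega<\pi/2$, restarted FOM converges q-linearly in the $l_2$ norm for any choice of restart lengths (Theorem 3.1). For no restart length can the threshold $\pi/2$ be raised (Theorem 3.2).
* If $\omega<\pi/2$, the rate for cycles of length $m$ is at least that of the best polynomial of degree $\lceil m/2\rceil$ on $W(A)$, up to a factor $(\cos\omega)/81$ in the exponent (Theorem 4.1).
* Let $f$ be analytic near a compact convex set $\Omega$. The restarted approximations of $f(A)b$ converge r-linearly for all $b$, all restart lengths and all $A$ with $W(A)\subset\Omega$ if and only if $f$ extends analytically to a neighborhood of the union of the closed discs having a diameter in $\Omega$ (Theorem 5.1).

Section 2 explains why we use the $l_2$ norm. Sections 3, 4 and 5 prove the three results in turn. Section 6 compares our bound with that of Ref. 10 and states two open questions.

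## 2. The choice of norm for nonsymmetric matrices

Let $A=S+N$ be real, with $S$ symmetric positive definite and $N$ skew-symmetric. Then

$$\tan(\omega/2)=\|S^{-1/2}NS^{-1/2}\|.$$

Thus $\omega<\pi/2$ means that the symmetric part dominates the skew part. This puts no restriction on the condition number, since $\omega$ is unchanged when $A$ is replaced by $C^TAC$ with $C$ nonsingular.

The classical analysis would use the norm $\|e\|_S=\sqrt{e^TSe}$. However, a Cauchy step can increase this norm for arbitrarily small $\omega$. Take

$$A=\begin{pmatrix}1&-2\\2&\lambda\end{pmatrix},\qquad \lambda>4,$$

for which $\tan(\omega/2)=2/\sqrt\lambda$. If the error is $e=(1\ \ 0)^T$, the residual is $r=Ae=(1\ \ 2)^T$ and the stepsize is $\alpha=r^Tr/r^TAr=5/(1+4\lambda)$. The new error $e_+=e-\alpha r$ satisfies

$$\|e_+\|_S^2=1+3\alpha>\|e\|_S^2,\qquad \|e_+\|^2=1-2\alpha+5\alpha^2<\|e\|^2 .$$

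The residual norm fails already in the symmetric case. For $A=\mathrm{diag}(1,\lambda)$ and $r=(\sqrt\lambda\ \ 1)^T$, one step multiplies it by $(\lambda-1)/(2\sqrt\lambda)$. Among the three usual measures of progress, only the Euclidean error is left.

## 3. The q-linear convergence under an acute angle

Let $A\in\mathbb C^{n\times n}$ with $0\notin W(A)$, and let $x^*=A^{-1}b$. We write $K_m(A,r)=\mathrm{span}\{r,Ar,\dots,A^{m-1}r\}$.

**Algorithm 3.1.** Restarted FOM

Data: $k=0$, $x^0\in\mathbb C^n$, $r^0=b-Ax^0$, positive integers $m_0,m_1,\dots$

WHILE $r^k\ne0$

  Find $y^k\in K_{m_k}(A,r^k)$ such that $r^k-Ay^k\perp K_{m_k}(A,r^k)$

  $x^{k+1}=x^k+y^k$

  $r^{k+1}=r^k-Ay^k$

  $k=k+1$

END.

For $m_k=1$ this is the Cauchy algorithm. We set $e^k=x^*-x^k$. If the algorithm stops, all later errors are taken to be zero.

Consider one cycle. Drop the index $k$ and denote the new error and residual by $e_+$ and $r_+$. Let $P$ be the orthogonal projection onto $K=K_m(A,r)$, and let $H=PA|_K$ be the compression of $A$ to $K$. Since $W(H)\subset W(A)$, the map $H$ is invertible and $y=H^{-1}r$ is well defined. The eigenvalues of $H$, called Ritz values, lie in $W(A)$.

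The first formula in the next lemma is standard. The second is what lets us treat all restart lengths at once.

**Lemma 3.1.** Let $\chi$ be the characteristic polynomial of $H$, $c=\mathrm{tr}\,H^{-1}$ and $w=H^{-1}y$. Then

$$r_+=\frac{\chi(A)r}{\chi(0)}\qquad\text{and}\qquad y=Aw+c\,r_+ . \tag{2}$$

*Proof.* Replacing $m$ by $\dim K$ does not change $K$, so we assume $\dim K=m$. Write $y=q(A)r$ with $\deg q\le m-1$, and set $p(\lambda)=1-\lambda q(\lambda)$. Then $r_+=p(A)r$.

We have $H^jr=PA^jr$ for $0\le j\le m$. Hence $p(H)r=Pr_+=0$, and $r$ is a cyclic vector of $H$. It follows that

$$p(\lambda)=\chi(\lambda)/\chi(0)=\det(I-\lambda H^{-1}).$$

In particular $q(0)=-p'(0)=c$. Therefore $u(\lambda)=(q(\lambda)-c\,p(\lambda))/\lambda$ is a polynomial of degree at most $m-1$. The vector $w'=u(A)r$ belongs to $K$ and satisfies $Aw'=y-c\,r_+$. Applying $P$ gives $Hw'=y$, so $w'=w$. □

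If $A$ is Hermitian, $\langle Au,w\rangle=0$ implies $\langle Aw,u\rangle=0$. In general the defect is controlled by the angle.

**Lemma 3.2.** Suppose that $\omega\le\pi/2$ and $\langle Au,w\rangle=0$. Set $E=\langle Au,u\rangle$ and $G=\langle Aw,w\rangle$. Then

$$|\langle Aw,u\rangle|^2\le 2(1-\cos\omega)\,\mathrm{Re}(E\overline G).$$

*Proof.* We may assume $u,w\neq0$. The statement is unchanged if $A$ is multiplied by a number of modulus one. So we assume that $|\arg\lambda|\le\vartheta=\omega/2$ on $W(A)$. Let $\phi=\arg E$ and $\psi=\arg G$.

For $\zeta=\exp(\pm i(\pi/2-\vartheta))$, the Hermitian matrix $M=(\zeta A+\bar\zeta A^H)/2$ is positive semidefinite. By hypothesis, $\langle Mw,u\rangle=\zeta\langle Aw,u\rangle/2$. The Cauchy-Schwarz inequality for $M$ gives

$$
\begin{aligned}
|\langle Aw,u\rangle|^2&\le4|E||G|\sin(\vartheta\mp\phi)\sin(\vartheta\mp\psi)\\
&=2|E||G|\big[\cos(\phi-\psi)-\cos(\omega\mp(\phi+\psi))\big].
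\end{aligned}
$$

Choose the sign for which the last angle is $\omega-|\phi+\psi|\in[0,\omega]$. Its cosine is at least $\cos\omega$, and $\cos\omega\ge\cos\omega\cos(\phi-\psi)$. Since $|E||G|\cos(\phi-\psi)=\mathrm{Re}(E\overline G)$, the lemma follows. □

Define

$$\nu=\min\{\mathrm{Re}(\lambda/\mu):\lambda,\mu\in W(A)\}.$$

This number is positive exactly when $\omega<\pi/2$. For a Hermitian positive definite matrix, $\omega=0$ and $\nu=1/\kappa$.

**Theorem 3.1.** Suppose that $0\notin W(A)$ and $\omega\le\pi/2$. For any starting point and any restart lengths, Algorithm 3.1 satisfies, for all $k$,

$$\|e^{k+1}\|^2+\cos\omega\,\|x^{k+1}-x^k\|^2\le\|e^k\|^2 \tag{3}$$

and

$$\|e^{k+1}\|\le\frac{\|e^k\|}{\sqrt{1+2m_k\,\nu\cos\omega}}. \tag{4}$$

In particular, if $\omega<\pi/2$, then $(x^k)$ converges q-linearly to $x^*$ in the $l_2$ norm.

*Proof.* Both inequalities are clear if $r_+=0$, so let $r_+\ne0$. Then $\dim K=m$, because otherwise $K$ would be invariant under $A$ and $r_+\in K\cap K^\perp$.

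Take $c$ and $w$ from Lemma 3.1 and set

$$E=\langle Ae_+,e_+\rangle,\qquad G=\langle Aw,w\rangle,\qquad \beta=\langle Aw,e_+\rangle,\qquad D=\mathrm{Re}(cE).$$

By (2), $\langle y,e_+\rangle=\beta+cE$. Since $e=e_++y$, we get

$$\|e\|^2-\|e_+\|^2=\|y\|^2+2D+2\,\mathrm{Re}\,\beta. \tag{5}$$

Choose an orthonormal basis $v_1,\dots,v_m$ of $K$ with $v_1=y/\|y\|$, and put $w_j=H^{-1}v_j$. Computing the trace in this basis, we find

$$\bar c=\sum_{j=1}^m\langle v_j,H^{-1}v_j\rangle=\sum_{j=1}^m\langle Aw_j,w_j\rangle .$$

As $\omega\le\pi/2$, each number $\mathrm{Re}\big(E\,\overline{\langle Aw_j,w_j\rangle}\big)$ is nonnegative. We keep only the first one and use $w_1=w/\|y\|$ to obtain

$$D\ge \mathrm{Re}(E\overline G)/\|y\|^2\ge0. \tag{6}$$

Since $w\in K$, we have $\langle Ae_+,w\rangle=0$. Lemma 3.2 and (6) now give $|\beta|\le\rho XZ$, where

$$\rho=\sqrt{1-\cos\omega},\qquad X=\|y\|,\qquad Z=\sqrt{2D}.$$

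From (5), by completing the square in either variable,

$$\|e\|^2-\|e_+\|^2\ge X^2+Z^2-2\rho XZ\ge\cos\omega\,\max\{X^2,Z^2\}. \tag{7}$$

This proves (3). Finally, let $\theta_1,\dots,\theta_m$ be the Ritz values and $\lambda=E/\|e_+\|^2\in W(A)$. Then

$$D=\|e_+\|^2\sum_{j=1}^m\mathrm{Re}(\lambda/\theta_j)\ge m\nu\|e_+\|^2,$$

and (4) follows from (7). □

For a real symmetric positive definite matrix and $m=1$, inequality (3) is equivalent to Lemma 3.2 of Ref. 10. Note that the theorem compares the end of a cycle with its beginning. It does not assert monotonicity between consecutive inner steps.

The role of the right angle can be seen in the plane. Let

$$A_\tau=\begin{pmatrix}1&-\tau\\ \tau&1\end{pmatrix},\qquad \tau=\tan(\omega/2).$$

From a real starting point, every Cauchy stepsize equals one. The error turns through a right angle and is multiplied by $\tau$, and (3) is an equality. The iterates spiral inward if $\tau<1$, run around a square if $\tau=1$, and spiral outward if $\tau>1$.

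Longer cycles do not move this threshold. The starting vector used to show this is modeled on the worst-case vectors for conjugate gradients in Ref. 8.

**Theorem 3.2.** Let $m\ge1$ and $\omega\in(\pi/2,\pi)$. There are a real normal matrix of order $m+1$, with positive definite symmetric part and angle $\omega$, and a real initial residual, such that Algorithm 3.1 with $m_k=m$ satisfies $\|e^k\|=\gamma^k\|e^0\|$ for some $\gamma>1$.

*Proof.* Let $\tau=\tan(\omega/2)>1$ and

$$A=A_\tau\oplus\mathrm{diag}(2M,3M,\dots,mM),\qquad M>0,$$

where the second block is absent if $m=1$. This matrix has angle $\omega$. Its eigenvalues are $\lambda_0=1+i\tau$, $\lambda_1=1-i\tau$ and $\lambda_j=jM$ for $2\le j\le m$. Set $g(\lambda)=\prod_j(\lambda-\lambda_j)$ and $g_j=g'(\lambda_j)$.

Choose $r^0$ so that its coordinates in an orthonormal eigenbasis have squared moduli $1/|g_j|$. Since $|g_0|=|g_1|$, this can be done with a real vector.

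Consider a cycle in which the squared moduli of the coordinates of $r$ are proportional to $1/|g_j|$. Write $r_+=p(A)r$, with $\deg p\le m$ and $p(0)=1$. The orthogonality conditions are

$$\sum_{j=0}^m\frac{p(\lambda_j)}{|g_j|}\,\bar\lambda_j^{\,l}=0,\qquad l=0,\dots,m-1.$$

The null space of this Vandermonde system is spanned by $(1/\bar g_j)_j$. Hence $p(\lambda_j)=a\,g_j/|g_j|$ for some number $a$. Lagrange interpolation at zero gives

$$1=-a\,g(0)\sum_{j=0}^m\frac1{\lambda_j|g_j|}.$$

So $\gamma=|a|$ is determined by

$$\frac1\gamma=\left|\sum_{j=0}^m\frac{|\lambda_j|}{\lambda_j}\prod_{l\ne j}\frac{|\lambda_l|}{|\lambda_l-\lambda_j|}\right|. \tag{8}$$

The modulus of every coordinate of the residual, and of the error, is multiplied by $\gamma$. The same argument therefore applies to the next cycle, and $\|e^k\|=\gamma^k\|e^0\|$.

Let $M\to\infty$. The products in (8) tend to $\sqrt{1+\tau^2}/(2\tau)$ for $j=0,1$, and to zero for $j\ge2$. Thus $\gamma\to\tau$, and $\gamma>1$ for large $M$. □

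## 4. The convergence rate for long cycles

Bound (4) holds at every cycle, but it does not show the acceleration expected from polynomials of higher degree. To recover it, we apply Theorem 3.1 to shifted systems.

Let $A$ be any square matrix, and fix a vector $v\neq 0$ and the restart lengths. Put $v^0=v$. While $v^k\ne0$, let $\chi_k$ be the characteristic polynomial of the compression of $A$ to $K_{m_k}(A,v^k)$, and put $v^{k+1}=\chi_k(A)v^k$. Define

$$\Pi_0=1,\qquad \Pi_k=\chi_0\chi_1\cdots\chi_{k-1}. \tag{9}$$

The zeros of $\Pi_k$ lie in $W(A)$. The next lemma expresses the known collinearity of shifted FOM residuals, Ref. 13, which is also the starting point of Ref. 7.

**Lemma 4.1.** For $z\notin W(A)$, Algorithm 3.1 applied to $(A-zI)x=v$ from $x^0=0$ has errors

$$e^k(z)=\frac{(A-zI)^{-1}\Pi_k(A)v}{\Pi_k(z)}. \tag{10}$$

*Proof.* A Krylov subspace is unchanged by a shift of the matrix and a scaling of the vector. The compression $H$ becomes $H-zI$. By Lemma 3.1 and induction, cycle $k$ multiplies the residual by $\chi_k(A)/\chi_k(z)$. □

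In the rest of this section, $0\notin W(A)$ and $\omega<\pi/2$. We exclude the trivial case in which $A$ is a multiple of $I$. For $\ell\ge1$, let

$$\delta=\delta_\ell=\min_{\deg q\le\ell,\ q(0)=1}\ \max_{\lambda\in W(A)}|q(\lambda)|\in(0,1).$$

Multiplying the system by a nonzero scalar changes neither the iterates nor $\omega$ and $\delta$. So we assume that

$$|\arg\lambda|\le\omega/2\ \text{ on }W(A),\qquad \min_{\lambda\in W(A)}|\lambda|=1. \tag{11}$$

In particular $\|A^{-1}\|\le1$. We use the theorem of Crouzeix and Palencia, Ref. 3: every square matrix $A$ and polynomial $p$ satisfy

$$\|p(A)\|\le(1+\sqrt2)\max_{W(A)}|p|. \tag{12}$$

**Lemma 4.2.** Assume (11) and let $s=16/(1-\delta)$. Every cycle of length at least $2\ell-1$ for the matrix $B=A+sI$ satisfies $\|e_+\|\le\eta\|e\|$, where $\eta=\delta\exp(-1)$.

*Proof.* Let $q(\lambda)=\prod_{j=1}^\ell(1-t_j\lambda)$ attain $\delta$. As in Fejér's classical argument, projecting $t_j$ onto the convex hull of $\{1/\lambda:\lambda\in W(A)\}$ does not increase $|1-t_j\lambda|=|\lambda||1/\lambda-t_j|$ on $W(A)$. So we may assume that $|t_j|\le1$ and $\mathrm{Re}\,t_j\ge|t_j|/\sqrt2$.

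At a point of $W(A)$ of modulus one we get $\delta\ge\prod_j(1-|t_j|)\ge1-\sum_j|t_j|$. Therefore

$$L:=|q(-s)|\ge1+s\sum_j\mathrm{Re}\,t_j\ge1+16/\sqrt2>12.$$

The polynomial $Q=q/q(-s)$ satisfies $|Q|\le\delta/L$ on $W(A)$, and

$$s|Q'(-s)|=\Big|\sum_j\Big(1-\frac1{1+st_j}\Big)\Big|\ge\sum_j\Big(1-\frac1{|1+st_j|}\Big)\ge1-\frac1L .$$

Define

$$U(\lambda)=\frac{Q(\lambda)(Q(\lambda)-1)}{Q'(-s)(\lambda+s)},\qquad u=U(A)e.$$

Then $U$ is a polynomial of degree at most $2\ell-1$ and $U(-s)=1$. By (12),

$$\|Bu\|\le(1+\sqrt2)\,s\,\delta\,\frac{L+1}{L(L-1)}\|e\|\le(1+\sqrt2)\frac{13}{132}\,s\,\delta\|e\|. \tag{13}$$

The vector $e_+-u$ lies in the Krylov subspace of the cycle, so $\langle Be_+,e_+\rangle=\langle Be_+,u\rangle$. Let $S=(B+B^H)/2$, whose eigenvalues are at least $s$. Since $|\arg\lambda|\le\pi/4$ on $W(B)$, we have $B=S^{1/2}(I+iT)S^{1/2}$ with $T$ Hermitian and $\|T\|\le1$. Hence $\|e_+\|_S\le\sqrt2\|u\|_S$, and

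$$s\|e_+\|^2\le2\|u\|_S^2\le2\|Bu\|\|u\|\le2\|Bu\|^2/s.$$

Together with (13), this gives $\|e_+\|\le(2+\sqrt2)\frac{13}{132}\delta\|e\|\le\eta\|e\|$. □

**Theorem 4.1.** Suppose that $0\notin W(A)$, $\omega<\pi/2$ and $m_k\ge2\ell-1$ for all $k$. Then

$$\|e^k\|\le4\,\delta_\ell^{\,k(\cos\omega)/81}\,\|e^0\|.$$

*Proof.* Assume (11) and $e^k\ne0$, and use Lemma 4.1 with $v=r^0$. If $\theta_j$ are the zeros of $\Pi_k$, then

$$e^k=\prod_j\Big(1-\frac z{\theta_j}\Big)(I-zA^{-1})\,e^k(z),\qquad e^0(z)=(I-zA^{-1})^{-1}e^0. \tag{14}$$

Set $\sigma=\sum_j1/|\theta_j|$. We derive one estimate that is good for large $\sigma$ and another that is good for small $\sigma$.

First take $z=a=(\cos\omega)/2$. On $W(A)$ we have

$$\mathrm{Re}\,\lambda-|\mathrm{Im}\,\lambda|\ge\cos(\omega/2)-\sin(\omega/2)\ge(\cos\omega)/\sqrt2>a.$$

So Theorem 3.1 applies to $A-aI$, and $\|e^k(a)\|\le\|e^0(a)\|$. Put $\varepsilon=(\cos\omega)/5$. For $t=1/\theta_j$,

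$$|1-at|^2\le1-(\sqrt2-\tfrac12)a|t|\le\exp(-2\varepsilon|t|).$$

Since $\|aA^{-1}\|\le1/2$, relation (14) yields

$$\|e^k\|\le3\exp(-\varepsilon\sigma)\|e^0\|. \tag{15}$$

Next take $z=-s$, with $s$ as in Lemma 4.2. We have $\|I+sA^{-1}\|\le1+s$. Also $\|(I+sA^{-1})^{-1}\|\le1$, because $\|(A+sI)u\|\ge\|Au\|$ for all $u$. Thus (14) and Lemma 4.2 yield

$$\|e^k\|\le(1+s)\exp(s\sigma)\,\eta^k\|e^0\|. \tag{16}$$

Let $\xi=\varepsilon/(\varepsilon+s)$. We raise (15) to the power $1-\xi$ and (16) to the power $\xi$, and multiply. The quantity $\sigma$ cancels, leaving

$$\|e^k\|\le3(1+s)^\xi\eta^{k\xi}\|e^0\|.$$

Here $3(1+s)^\xi\le3\exp(\varepsilon)<4$ and $\xi\ge(1-\delta)(\cos\omega)/81$. Finally, with $h=\log(1/\delta)$,

$$(1-\delta)\log(1/\eta)=(1-\exp(-h))(1+h)\ge h.$$

Hence $\eta^\xi\le\delta^{(\cos\omega)/81}$, which finishes the proof. □

The polynomial that attains $\delta_\ell$ can only be used if $W(A)$ is known in advance. Algorithm 3.1 needs no such knowledge, and the factor 4 in front of its bound does not involve the condition number.

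## 5. The convergence for functions of matrices

Let $f$ be analytic near $W(A)$, and define $\Pi_k$ by (9) with $v=b$. After $k$ cycles, the restarted Arnoldi method produces

$$f^k=q_k(A)b,$$

where $q_k$ is the Hermite interpolation polynomial of $f$ at the zeros of $\Pi_k$, see Ref. 4. We take this as the definition of $f^k$. If $\Pi_k(A)b=0$, then $f^k=f(A)b$ and the method stops. Otherwise $\Pi_k$ has degree $N_k=m_0+\dots+m_{k-1}$, the total number of Arnoldi steps.

Let $\Omega$ be a compact convex set with more than one point. (A single point allows only multiples of $I$.) Define

$$\widehat\Omega=\{z\in\mathbb C:\ \mathrm{Re}\big((\lambda-z)\overline{(\mu-z)}\big)\le0\ \text{ for some }\lambda,\mu\in\Omega\}.$$

By Thales' theorem, $\widehat\Omega$ is the union of the closed discs with diameters $[\lambda,\mu]\subset\Omega$. It is compact and connected, and it contains $\Omega$. Its complement consists of the points outside $\Omega$ that see $\Omega$ under an angle smaller than $\pi/2$.

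If $z\notin\widehat\Omega$, $c\in\Omega$ and $t\ge0$, then $z'=z+t(z-c)\notin\widehat\Omega$. This follows by substituting $\lambda-z'=(\lambda-z)+t(c-z)$ in the definition. So the complement of $\widehat\Omega$ in the Riemann sphere is a simply connected domain. Let $\Phi$ map it conformally onto $\{|\zeta|>1\}\cup\{\infty\}$, with $\Phi(\infty)=\infty$. For $R>1$, let $\Gamma_R$ be the curve $|\Phi|=R$.

**Theorem 5.1.** Let $f$ be analytic in a neighborhood of $\Omega$. The following statements are equivalent.

(i) For every matrix $A$ with $W(A)\subset\Omega$, every $b$ and all restart lengths, $\limsup_k\|f^k-f(A)b\|^{1/k}<1$.

(ii) The same holds for diagonal matrices of order two, with $b=(1\ \ 1)^T$ and restart length one.

(iii) The function $f$ extends analytically to a neighborhood of $\widehat\Omega$.

Moreover, if $f$ is analytic on and inside $\Gamma_R$, $1<\rho<R$ and $W(A)\subset\Omega$, then

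$$\|f^k-f(A)b\|\le\frac{\mathrm{length}(\Gamma_R)\,\max_{\Gamma_R}|f|}{2\pi\,\mathrm{dist}(\Gamma_\rho,\Omega)}\Big(\frac\rho R\Big)^{N_k}\|b\|. \tag{17}$$

*Proof.* We begin with (17), and may assume that $\Pi_k(A)b\ne0$. For $z\notin\widehat\Omega$, the matrix $A-zI$ satisfies the hypothesis of Theorem 3.1. By Lemma 4.1,

$$\|e^k(z)\|\le\|(A-zI)^{-1}b\|\le\frac{\|b\|}{\mathrm{dist}(z,\Omega)}.$$

By (10), the function $\Phi(z)^{N_k}e^k(z)$ is analytic outside $\widehat\Omega$ and tends to zero at infinity. The maximum principle in the exterior of $\Gamma_\rho$ gives

$$\|e^k(z)\|\le\Big(\frac\rho R\Big)^{N_k}\frac{\|b\|}{\mathrm{dist}(\Gamma_\rho,\Omega)},\qquad z\in\Gamma_R.$$

Hermite's formula for the interpolation error reads

$$f^k-f(A)b=\frac1{2\pi i}\int_{\Gamma_R}f(z)\,e^k(z)\,dz,$$

and (17) follows.

The closed regions bounded by $\Gamma_R$ decrease to $\widehat\Omega$ as $R\downarrow1$. So under (iii), estimate (17) holds for some $R>1$. Since $N_k\ge k$, we obtain (i). Clearly (i) implies (ii).

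Assume (ii). For $c\in\Omega$, let $D_c$ be the open disc of convergence of the Taylor series of $f$ at $c$, and let $f_c$ be its sum. Take distinct $\lambda,\mu\in\Omega$, and set

$$A=\mathrm{diag}(\lambda,\mu),\qquad c=(\lambda+\mu)/2,\qquad h=(\lambda-\mu)/2.$$

By induction, $v^k=h^k(1\ \ (-1)^k)^T$ and every Ritz value equals $c$. Hence $q_k$ is a Taylor polynomial at $c$, and

$$\|f^{k+1}-f^k\|=\sqrt2\,|h|^k\,|f^{(k)}(c)|/k!\,.$$

By (ii) these numbers decay geometrically, so the radius of $D_c$ exceeds $|h|$. Thus $D_c$ contains the closed disc with diameter $[\lambda,\mu]$. Therefore the discs $D_c$, $c\in\Omega$, cover $\widehat\Omega$.

It remains to check that the functions $f_c$ agree. Each coincides with $f$ near the connected set $\Omega\cap D_c$. If $D_c\cap D_{c'}$ is nonempty, it contains a point of the segment $[c,c']\subset\Omega$. Near that point $f_c=f=f_{c'}$, and so $f_c=f_{c'}$ on the convex set $D_c\cap D_{c'}$. This proves (iii). □

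When $\Omega$ is a segment, $\widehat\Omega$ is the disc with that diameter. When $\Omega$ is an ellipse with semiaxes $a_1$ and $a_2$, it is the concentric disc of radius $\sqrt{a_1^2+a_2^2}$. Another case extends the convergence theorem of Ref. 7 to non-Hermitian matrices, with no change in the method.

**Corollary 5.1.** Suppose that $W(A)\subset\{\lambda\ne0:|\arg\lambda|<\pi/4\}$ and that $f$ is analytic in $\mathbb C\setminus(-\infty,0]$. Then $f^k\to f(A)b$ r-linearly, for every $b$ and all restart lengths. For each fixed restart length, the statement is false if $\pi/4$ is replaced by a larger number.

*Proof.* Take $\Omega=W(A)$. For $t\ge0$, the set $\Omega+t$ lies in the same open sector, so $-t\notin\widehat\Omega$. Theorem 5.1 gives the convergence. For $f(\lambda)=1/\lambda$, the vectors $f^k$ are the iterates of Algorithm 3.1 from $x^0=0$. The last assertion thus follows from Theorem 3.2. □

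This covers the logarithm, all fractional powers and all Stieltjes functions.

## 6. Discussion

Let us return to the Cauchy algorithm for a symmetric positive definite matrix. In this case (4) becomes

$$\frac{\|e^{k+1}\|}{\|e^k\|}\le\sqrt{\frac{\kappa}{\kappa+2}}=1-\frac1\kappa+O(\kappa^{-2}). \tag{18}$$

For $\kappa>2$ this is smaller than $\sqrt{1-1/\kappa}$. So the bound of Ref. 10 is not attained for such $\kappa$, as its authors suspected. For their example with $\kappa=50$, the ratio exceeds $0.9753$, their bound is about $0.9899$, and (18) gives about $0.9806$.

The first order term in (18) is exact. Indeed, take $A=\mathrm{diag}(1,\kappa)$ and $e=(1\ \ \kappa^{-3/4})^T$. The stepsize is $\alpha=(1+\kappa^{1/2})/(1+\kappa^{3/2})$, and

$$\frac{\|e_+\|}{\|e\|}\ge\frac{1-\alpha}{\sqrt{1+\kappa^{-3/2}}}=1-\frac1\kappa+O(\kappa^{-3/2}).$$

Two questions are left open. First, the constant 81 in Theorem 4.1 comes from crude estimates, and we do not know the best exponent as a function of $\omega$. Second, the necessity part of Theorem 5.1 uses restart length one. Theorem 3.2 shows that the critical angle is the same for every length, but for a fixed set $\Omega$ and a fixed length $m\ge2$, analyticity near a set smaller than $\widehat\Omega$ may suffice. What is the smallest such set?
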